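# Least-squares blocks in local linear graphon estimation with noisy covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The local linear graphon estimator divides the $n$ nodes of a network into $k$ equal blocks and, within each pair of blocks, regresses the edges on a covariate that measures latent position with error. Its blocks are chosen by least squares but are interpreted as intervals of latent positions. We ask what they actually are. Let the errors be Gaussian with standard deviation $\sigma$, and let $k\to\infty$ with $k=O(n^{1/2})$. For every positive, twice continuously differentiable, nonadditive graphon, the smallest mean squared error of a fit has order $k^{-4}$, $(\sigma/k)^{4/3}$ or $k^{-2}$, with transitions at $\sigma=k^{-2}$ and $\sigma=k^{-1/2}$. Strictly between these scales, intervals are suboptimal by an unbounded factor. Under a nondegeneracy condition, the blocks of every rate-optimal fit are then long, thin strips that encode the measurement errors. Under the same condition, the slopes of such a fit are consistent if $k\sigma^2\to0$ and vanish if $k\sigma^2\to\infty$. If also $k\gg\log n$ and the mean degree satisfies $d\gg\log^2n$, we find the exact order of the error of the least-squares estimator, with fitted values bounded in the sparse case. This determines its optimal bandwidth up to a constant.

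*Some key words*: Attenuation; Bandwidth selection; Errors in variables; Exchangeable network; Graphon estimation; Quantization.

## 1. INTRODUCTION

Many estimators of a graphon begin by grouping the nodes of a network into blocks. The network histogram fits a constant to each pair of blocks (Olhede & Wolfe, 2014). Chandna et al. (2021) proposed fitting a plane instead, using as regressor a node covariate $x_i$ that equals the latent position $\xi_i$ plus noise. They select the blocks and planes together by least squares. Their error bounds and bandwidth rule, however, concern an oracle whose neighbourhoods consist of nodes with consecutive latent positions.

For a histogram, intervals of latent positions are the natural blocks. Once a noisy regressor is present this is less clear. The covariate is informative within a block only if the latent positions there vary by more than the noise, which favours long blocks, whereas curvature of the graphon favours short ones. Least squares is also free to group nodes according to their measurement errors. We therefore ask which blocks the criterion selects, and how accurate the resulting estimator is.

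Over a wide range of noise levels, the selected blocks are not the intervals of the oracle. A rate-optimal partition is obtained by moving each latent position away from its covariate and sorting the results. Each block then becomes a thin strip in the $(\xi,x)$-plane, along which $\xi$ is almost exactly linear in $x$. Theorem 1 gives the resulting error, with a matching lower bound, for every smooth nonadditive graphon. Under a nondegeneracy condition, Theorem 2 shows that all rate-optimal fits have this geometry, and that it removes attenuation of the slopes at noise levels far above the width of an oracle block. Under further mild growth conditions, Theorem 3 gives matching upper and lower bounds for the estimator computed from the observed network.

The closest results for estimated blocks are those of Gao et al. (2015) and Klopp et al. (2017). For block-constant least squares and a Lipschitz graphon, they give a normalized mean squared error of order at most $k^{-2}+d^{-1}\log k+k^2/(nd)$. Their lower bounds concern the worst case over a class, while ours concern a given graphon and bandwidth. Su et al. (2020) use covariates in neighbourhood smoothing, which involves no partition. Oracle labels remain the basis of recent bandwidth theory for histograms (Song & Olhede, 2026).

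Outside network analysis, our approximation problem is related to clusterwise regression (Späth, 1979) and to quantization with side information (Rebollo-Monedero et al., 2006). Here the reconstruction must be linear in the side information on each cell, and this restriction produces the exponent $4/3$. That optimizing over labels also fits noise is a classical observation (Bryant & Williamson, 1978). We quantify the effect through a localized supremum of the noise, in the spirit of Chatterjee (2014).

## 2. PRELIMINARIES

We use the model of Chandna et al. (2021), with Gaussian measurement errors as in their simulations. Write $[n]=\{1,\ldots,n\}$.

**Definition 1.** *Let $\xi_i\sim\mathrm{Un}[0,1]$ and $\epsilon_i\sim N(0,1)$, for $i\in[n]$, be mutually independent. We observe $x_i=\xi_i+\sigma\epsilon_i$ and a symmetric adjacency matrix $A$. Given all the $\xi_i$ and $\epsilon_i$, the entries $A_{ij}$ $(i<j)$ are independent $\mathrm{Ber}\{\rho f(\xi_i,\xi_j)\}$ variables.*

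Throughout, $f$ is fixed, symmetric, strictly positive and twice continuously differentiable on $[0,1]^2$, with integral one. The parameters $\sigma\ge0$ and $\rho>0$ may depend on $n$, subject to $\limsup\rho\max f<1$. We put $d=n\rho$.

For a bandwidth $h$, let $k=\lfloor n/h\rfloor$. A block assignment $z\in[k]^n$ has $k-1$ blocks of size $h$ and a last block containing the remaining nodes. We always assume that

$$k\to\infty,\qquad k=O(n^{1/2}).$$

The oracle assignment $z^*$ forms its blocks from consecutive values of $\xi_i$.

Let $V_z$ be the space of symmetric $n\times n$ matrices of the form

$$Q_{ij}=\alpha_{ab}+\beta_{ab}x_i+\beta_{ba}x_j\qquad(z_i=a,\ z_j=b),\tag{1}$$

where $\alpha_{ab}=\alpha_{ba}$. The target is $F_{ij}=f(\xi_i,\xi_j)$, for $i,j\in[n]$. We use the inner product $\langle Q,Q'\rangle=n^{-2}\sum_{i,j}Q_{ij}Q'_{ij}$ and its norm, so that $\|Q-F\|^2$ is the mean squared error at the sampled positions. We write $X_n\asymp_p a_n$ if both $X_n/a_n$ and $a_n/X_n$ are $O_p(1)$.

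The graphon is called additive if $f(u,v)=g(u)+g(v)$ for some $g$. Equivalently, the mixed difference

$$\Gamma(u,u';v,v')=f(u,v)-f(u',v)-f(u,v')+f(u',v')$$

vanishes identically. Theorem 1 needs only nonadditivity. The later results use a quantitative version.

**Condition 1.** There are $r>0$ and a continuous $w:[0,1]\to[0,1]$ with $\int\log w>-\infty$ such that

$$|\Gamma(u,u';v,v')|\ge w(u)w(u')w(v)w(v')\,|u-u'|\,|v-v'|$$

whenever $|u-v|<r$ and $|u'-v'|<r$.

Condition 1 holds with constant $w$ if $f$ is strictly assortative or disassortative, in the sense that $|f(u,u)+f(v,v)-2f(u,v)|\ge c(u-v)^2$ for some $c>0$. Indeed, $\Gamma/\{(u-u')(v-v')\}$ is an average of $f_{uv}$, so it is uniformly continuous, and its modulus is at least $c$ when $(v,v')=(u,u')$. The condition also holds, with $w(u)\propto u^{1/2}$, if $|f_{uv}(u,v)|\ge cuv$, as integration shows. This covers both smooth examples of Chandna et al. (2021), namely the logistic function of $u+v$ and $3/4+9u^2v^2/4$.

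## 3. LOCAL LINEAR APPROXIMATION

### 3.1. *Optimal and oracle block assignments*

Let $e(z)=\min_{Q\in V_z}\|Q-F\|$, and define

$$\delta_k=\max\left[k^{-2},\ \min\{(\sigma/k)^{2/3},\,k^{-1}\}\right].$$

**Theorem 1.** *If $f$ is not additive, then*

$$\min_z e(z)^2\asymp_p\delta_k^2,\qquad e(z^*)^2\asymp_p k^{-4}+\min(\sigma^2,k^{-2}).$$

*In particular, $\min_ze(z)/e(z^*)\to0$ in probability if and only if $k^2\sigma\to\infty$ and $k\sigma^2\to0$.*

Table 1 lists the regimes. The lower bound applies to every fit of the form (1), whatever algorithm produces it.

Table 1. *Order of the smallest mean squared error with $k$ blocks*

| Noise level | Optimal blocks | Oracle blocks |
|---|---|---|
| $\sigma\le k^{-2}$ | $k^{-4}$ | $k^{-4}$ |
| $k^{-2}\le\sigma\le k^{-1}$ | $(\sigma/k)^{4/3}$ | $\sigma^2$ |
| $k^{-1}\le\sigma\le k^{-1/2}$ | $(\sigma/k)^{4/3}$ | $k^{-2}$ |
| $\sigma\ge k^{-1/2}$ | $k^{-2}$ | $k^{-2}$ |

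To see where the gain comes from, sort the nodes by $y_i=\xi_i-\ell\epsilon_i$ for some $\ell>0$. Then

$$\xi_i=\frac{\sigma}{\sigma+\ell}\,y_i+\frac{\ell}{\sigma+\ell}\,x_i.$$

A typical block fixes $y_i$ to within $1/k$. On that block, $\xi_i$ is therefore linear in $x_i$ up to an error of order $\sigma/(k\ell)$. The latent positions spread over a length of order $\ell$, which costs a curvature error of order $\ell^2$. The two errors balance at $\ell=(\sigma/k)^{1/3}$.

*Remark* 1. The oracle of Chandna et al. (2021) also replaces the covariates by normalized ranks. Theorem 1 retains the observed covariates, so it isolates the effect of the blocks.

Above the second transition, the covariate does not even improve the leading constant.

**Proposition 1.** *Assume Condition 1 and $k\sigma^2\to\infty$. Then*

$$k^2\min_ze(z)^2\to\frac{\psi_{1,f}}6,\qquad\psi_{1,f}=\iint f_u(u,v)^2\,\mathrm du\,\mathrm dv,$$

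*in probability. A matrix that is constant on pairs of oracle blocks attains the same limit.*

### 3.2. *Structure of the fitted blocks*

Given the data and an assignment $z$, draw nodes $I$ and $J$ independently and uniformly, and draw $I'$ uniformly from the block containing $I$.

**Theorem 2.** *Assume Condition 1. Let $z$ and $Q\in V_z$ be any random assignment and fit with $\|Q-F\|=O_p(\delta_k)$, and let $\beta_{ab}$ be the slopes of $Q$.*

(i) *There are affine functions $L_1,\ldots,L_k$ such that $\xi_I=L_{z_I}(x_I)+O_p(\delta_k)$.*

(ii) *If $k\sigma^2\to0$, then*

$$|\xi_{I'}-\xi_I|\asymp_p\delta_k^{1/2},\qquad\beta_{z_Iz_J}-f_u(\xi_I,\xi_J)=O_p(k\delta_k)=o_p(1).$$

(iii) *If $k\sigma^2\to\infty$, then $\beta_{z_Iz_J}=O_p\{(k\sigma^2)^{-1/2}\}=o_p(1)$.*

Suppose that $k^{-2}\ll\sigma\ll k^{-1/2}$. Then $\delta_k\ll\sigma$, so by (i) the label and covariate of a typical node determine its standardized error $\epsilon_I$ up to $o_p(1)$. Also $\delta_k^{1/2}\gg1/k$, so by (ii) two nodes from the same fitted block share an oracle block with probability tending to zero.

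The conclusion about slopes contrasts with classical attenuation. If $\xi$ is uniform on an interval of length $1/k$, its regression on $x$ has slope $(1+12k^2\sigma^2)^{-1}$, which vanishes once $\sigma\gg1/k$. Optimizing the blocks moves this threshold to $k^{-1/2}$, and part (iii) shows that it moves no further.

## 4. BANDWIDTH SELECTION

### 4.1. *Error of the least-squares estimator*

Fix $R>\max f$, and call $Q\in\bigcup_zV_z$ admissible if its entries lie in $[0,R]$. This restriction is of the kind used for sparse networks by Klopp et al. (2017). If $\rho$ is bounded away from zero, we may instead call every $Q\in\bigcup_zV_z$ admissible, and the results hold under either convention.

Let $\hat F$ be any admissible global minimizer of

$$\sum_{i<j}(A_{ij}-\rho Q_{ij})^2.$$

Without the restriction, $\rho\hat F$ is the symmetric form of the edge probability estimator of Chandna et al. (2021). Define

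$$k_0=\max\{d^{1/4},\ \min(\sigma d^{3/4},\,d^{1/2})\},$$

which solves $\delta_{k_0}^2=1/d$.

**Theorem 3.** *Assume Condition 1, $d/\log^2n\to\infty$ and $\delta_k\log n\to0$. Then*

$$\|\hat F-F\|^2\asymp_p\delta_k^2+\frac1d\log\left(2+\frac k{k_0}\right).\tag{2}$$

*If in addition $k\sigma^2\to\infty$ and $k^2=o(d)$, then $k^2\|\hat F-F\|^2\to\psi_{1,f}/6$ in probability.*

Given the assumption on $d$, the requirement $\delta_k\log n\to0$ holds if $k/\log n\to\infty$ or if $k/k_0$ is bounded below. The second term in (2) is the cost of choosing labels. When $k>k_0$, a node has about $k/k_0$ blocks that fit it comparably well, and the criterion uses this freedom to fit noise.

When $k=O(k_0)$, the error has order $\delta_k^2$, so Theorem 2 applies to $\hat F$. The estimator thus finds the strips without being told $\sigma$ or the latent positions.

### 4.2. *The optimal number of blocks*

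**Corollary 1.** *Assume Condition 1 and $d/\log^2n\to\infty$. Then $\|\hat F-F\|^2$ is at least of order $1/d$ in probability, and it is $O_p(1/d)$ if and only if $k\asymp k_0$.*

The optimal bandwidth therefore has order $n/k_0$ and depends on the noise level. The oracle rule of Chandna et al. (2021) gives $k\asymp(nd)^{1/6}$ for every $\sigma$.

In a dense network that rule gives $k\asymp n^{1/3}$, which is rate-optimal for $\hat F$ only if $\sigma\asymp n^{-5/12}$. The resulting error has order $n^{-2/3}$ for fixed $\sigma>0$, and order $n^{-1}\log n$ for $\sigma=0$. For $\sigma=n^{-1/3}$ it has order $n^{-8/9}$, whereas every fit (1) on the oracle blocks has error of order at least $n^{-2/3}$.

These conclusions hold for each fixed graphon satisfying Condition 1, so they do not conflict with minimax lower bounds over Hölder classes. The upper bounds concern the global minimizer, and we make no claim about the cost of computing it.

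## SUPPLEMENTARY MATERIAL

### S1. *Notation and the mass of a strip*

Positive constants $c$ and $C$ may change between occurrences. They depend only on $f$, $R$ and the assumed bounds on $k^2/n$ and $\rho$. High probability means probability tending to one. For vectors, $\langle v,v'\rangle=n^{-1}\sum_jv_jv'_j$, with norm $|v|$. Block $a$ is denoted by $B_a$, so $h\le|B_a|<2h$. An upper bound with zero denominator is read as $+\infty$.

Put $\mu(t)=\min\{t^{1/2},\max(t,t^{3/2}/\sigma)\}$. For real $k,b\ge1$, the definitions give

$$\mu(\delta_k)=1/k,\qquad b^{1/2}\mu(t)\le\mu(bt)\le b^{3/2}\mu(t),\qquad b^{2/3}\delta_{bk}\le\delta_k\le b^2\delta_{bk}.\tag{S1}$$

Let $\nu$ be the law of $(\xi_1,x_1)$, and let $\nu_n$ be the empirical measure of these pairs. A strip is a set

$$S=\{(u,x):|u-u_0|\le s,\ |p(u)-\lambda x|\le t\},$$

where $p$ is a polynomial of degree at most two. We say that node $i$ lies in $S$ if $(\xi_i,x_i)\in S$.

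**Lemma S1.** (a) *There is a sequence $\eta_n\to0$ such that, with high probability, every strip $S$ contains at most $h\{(1+\eta_n)k\nu(S)+\eta_n\}$ nodes.*

(b) *If $p$ is affine with slope $g$, then*

$$\nu(S)\le\min\{2s,\ 2t/|g-\lambda|,\ 2st/(|\lambda|\sigma)\}.$$

*For $g=1$ this gives $\nu(S)\le\min\{2s,4\max(t,st/\sigma)\}$, which is at most $4\mu(t)$ when $s=t^{1/2}$.*

(c) *If $p'\ge g>0$ on $[u_0-s,u_0+s]$, then $\nu(S)\le(2t/g)(1+s/\sigma)$.*

*Proof.* A strip is an intersection of four half-spaces in the coordinates $(u,u^2,x)$. Strips therefore cut out at most $(n+1)^{16}$ subsets of any $n$ points.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). If a class cuts out at most $N$ subsets of any $2n$ points, then with probability at least $1-1/n$ all its members satisfy

$$\nu_n(S)-\nu(S)\le2\{\nu_n(S)\log(4nN)/n\}^{1/2}.$$

Since $k\log n=o(n)$, this gives $k\nu_n(S)\le k\nu(S)+o(1)\{1+k\nu_n(S)\}$ uniformly over strips. Part (a) follows because $n/(hk)\to1$.

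In (b), the first bound is immediate. The second follows by conditioning on $\epsilon_1$ and the third by conditioning on $\xi_1$. For $g=1$, use the second bound if $|\lambda|\le1/2$ and the third otherwise.

In (c), each section of $S$ at fixed $x$ has length at most $2t/g$. If $\varphi_\sigma$ is the $N(0,\sigma^2)$ density, then $\int\sup_{|u-u_0|\le s}\varphi_\sigma(x-u)\,\mathrm dx\le1+s/\sigma$. ∎

### S2. *Construction of the blocks*

**Lemma S2.** *Let $m\to\infty$ be real, with $m=O(n^{1/2})$. Put $\ell=(\sigma/m)^{1/3}$ if $\sigma\le m^{-1/2}$, and $\ell=0$ otherwise. Sort the nodes by $y_i=\xi_i-\ell\epsilon_i$, and cut the list into consecutive groups of any nonrandom sizes at most $3n/m$.*

*There is a matrix $Q$ of the form (1) on these groups, depending only on $(\xi,x)$, with $\|Q-F\|=O_p(\delta_m)$. If $\delta_m\log n\to0$, then also $\max_{i,j}|Q_{ij}-F_{ij}|=o_p(1)$.*

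*Proof.* Let $\theta=\sigma/(\sigma+\ell)$, with $\theta=0$ if $\sigma=0$. Then

$$\xi_i=\theta y_i+(1-\theta)x_i,\qquad\ell^2\le\delta_m\le1/m,\qquad\theta/m\le\delta_m.$$

Let bars denote group means. For $i$ in group $a$ and $j$ in group $b$, set

$$Q_{ij}=f(\bar\xi_a,\bar\xi_b)+(1-\theta)\{f_u(\bar\xi_a,\bar\xi_b)(x_i-\bar x_a)+f_v(\bar\xi_a,\bar\xi_b)(x_j-\bar x_b)\}.\tag{S2}$$

Taylor's theorem gives $|Q_{ij}-F_{ij}|\le C(\zeta_i+\zeta_j)$, where

$$\zeta_i=\theta|y_i-\bar y_a|+(\xi_i-\bar\xi_a)^2.$$

Let $G$ be the distribution function of $y_1$, so that the $U_i=G(y_i)$ are independent and uniform. We have $G(y)=E\{\chi(y+\ell\epsilon_1)\}$, where $\chi$ is projection onto $[0,1]$. Hence $|U_i-\xi_i|\le\ell(1+|\epsilon_i|)$. Since $n/m\gg\log n$, Chernoff's bound shows that with high probability the $U_i$ in each group have range at most $C/m$. Then

$$|\xi_i-\bar\xi_a|\le C/m+\ell\left(2+|\epsilon_i|+\overline{|\epsilon|}_a\right).$$

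It follows that $n^{-1}\sum_i(\xi_i-\bar\xi_a)^4=O_p(m^{-4}+\ell^4)=O_p(\delta_m^2)$. If $\delta_m\log n\to0$, then $\ell\max_i|\epsilon_i|=o_p(1)$, so $\max_i\zeta_i=o_p(1)$.

It remains to show that $n^{-1}\sum_i(y_i-\bar y_a)^2=O_p(m^{-2})$. This is clear if $\ell=0$. Otherwise $G'\ge c$ on $[0,1]$. Mills' inequality gives $G\le C\ell G'$ on $(-\infty,0]$ and $1-G\le C\ell G'$ on $[1,\infty)$. Thus $(G^{-1})'(p)\le C\{1+\ell/p+\ell/(1-p)\}$, and for ranks $i<j$,

$$y_{(j)}-y_{(i)}\le C\left\{U_{(j)}-U_{(i)}+\ell\log\frac{U_{(j)}}{U_{(i)}}+\ell\log\frac{1-U_{(i)}}{1-U_{(j)}}\right\}.$$

The first logarithm is distributed as $\sum_{l=i}^{j-1}X_l/l$, with independent standard exponential $X_l$. For ranks in one group, its second moment is at most $C\log^2\{1+3n/(mi)\}$. The sum of these bounds over $i$ is at most $Cn/m$. The second logarithm is treated symmetrically.

The sum of squares about a group mean equals the sum of squared differences over pairs $i<j$, divided by the group size. The required average is therefore $O_p(m^{-2}+\ell^2/m)=O_p(m^{-2})$. ∎

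### S3. *Accurate fits have blocks in strips*

Fix $z$ and $Q\in V_z$, and let $\Delta=F-Q$ have rows $\Delta_i$. Let $\pi$ give mass $1/(n|B_a|)$ to each ordered pair $(i,i')\in B_a^2$, for every $a$. This is the law of $(I,I')$, and both its marginals are uniform.

For $i\in B_a$, define

$$g_i=\{f_u(\xi_i,\xi_j)\}_{j\in[n]},\qquad b_a=(\beta_{az_j})_{j\in[n]},\qquad\lambda_i=\langle b_a,g_i\rangle/|g_i|^2,$$

with $\lambda_i=0$ if $g_i=0$. Consider the strips

$$S_i(t)=\{(u,x):|u-\xi_i|\le t^{1/2},\ |u-\xi_i-\lambda_i(x-x_i)|\le t\}.$$

Let $t_{ii'}$ be the least $t$ for which node $i'$ lies in $S_i(t)$.

**Lemma S3.** *With high probability, the following hold simultaneously for all $z$, all $\delta>0$ and all $Q\in V_z$ with $\|Q-F\|\le\delta$.*

(a) *If $f$ is not additive, then $\pi(t_{ii'}\le C\delta)\ge c$.*

(b) *Under Condition 1, $E_\pi\log(1+t_{ii'}/\delta)\le C$.*

*Proof.* For $i,i'\in B_a$, Taylor's theorem gives

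$$\Delta_{i'j}-\Delta_{ij}=f_u(\xi_i,\xi_j)(\xi_{i'}-\xi_i)-\beta_{az_j}(x_{i'}-x_i)+O\{(\xi_{i'}-\xi_i)^2\}.\tag{S3}$$

Taking the component along $g_i$ yields

$$\min(1,|g_i|)\,t_{ii'}\le|\Delta_i|+|\Delta_{i'}|+C(\xi_{i'}-\xi_i)^2.\tag{S4}$$

Here $E_\pi(|\Delta_i|+|\Delta_{i'}|)\le2\delta$.

If $z_i=z_{i'}$ and $z_j=z_{j'}$, then $Q_{ij}-Q_{i'j}-Q_{ij'}+Q_{i'j'}=0$. The corresponding mixed differences of $F$ and $\Delta$ therefore agree, and Minkowski's inequality gives

$$E_{\pi\otimes\pi}\,\Gamma(\xi_i,\xi_{i'};\xi_j,\xi_{j'})^2\le16\delta^2.\tag{S5}$$

For (a), choose intervals $\mathcal U_1$ and $\mathcal U_2$ such that $|f_{uv}|\ge c$ on $\mathcal U_1\times\mathcal U_2$, and hence on $\mathcal U_2\times\mathcal U_1$. With high probability, each interval contains at least $cn$ latent positions. By the uniform law of large numbers, we may also assume that $|g_i|\ge c$ whenever $\xi_i$ lies in either interval.

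Let $\mathcal E_l$ be the set of pairs with $\xi_i,\xi_{i'}\in\mathcal U_l$. By (S5), the product over $l=1,2$ of $E_\pi\{(\xi_i-\xi_{i'})^2\mathbb 1_{\mathcal E_l}\}$ is at most $C\delta^2$. One factor is therefore at most $C\delta$. For that $l$, (S4) gives $E_\pi(t_{ii'}\mathbb 1_{\mathcal E_l})\le C\delta$. By the Cauchy–Schwarz inequality, $\pi(\mathcal E_l)$ is at least the squared proportion of nodes in $\mathcal U_l$. Markov's inequality now proves (a).

For (b), write $w_i=w(\xi_i)$ and $q_{ii'}=w_i^2w_{i'}^2(\xi_i-\xi_{i'})^2$. Divide $[0,1]$ into a fixed number of equal intervals shorter than $r$, and divide $[0,1]^2$ into the corresponding squares $\mathcal S$. If $(\xi_i,\xi_{i'})$ and $(\xi_j,\xi_{j'})$ lie in one square, Condition 1 gives $q_{ii'}q_{jj'}\le\Gamma^2$. By (S5),

$$\sum_{\mathcal S}\left[E_\pi\{q_{ii'}\mathbb 1_{\mathcal S}(\xi_i,\xi_{i'})\}\right]^2\le16\delta^2,$$

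so $E_\pi q_{ii'}\le C\delta$.

Next divide the inequality in Condition 1 by $|u-u'|$ and let $u'\to u$. For $u,v,v'$ in one interval, this gives

$$|f_u(u,v)-f_u(u,v')|\ge w(u)^2w(v)w(v')|v-v'|.$$

Square and average over the sampled $v,v'$ in that interval. The law of large numbers shows that, with high probability, $|g_i|\ge cw_i^2$ for all $i$. Hence (S4) gives

$$t_{ii'}\le C(|\Delta_i|+|\Delta_{i'}|+q_{ii'})/(w_i^4w_{i'}^2).$$

By Jensen's inequality, $E_\pi\log(1+t_{ii'}/\delta)\le C+6n^{-1}\sum_i\log(1/w_i)$. The last average converges in probability to a finite limit. ∎

Under Condition 1, choose a centre $i(a)\in B_a$ that minimizes $\sum_{j\in B_a}\log(1+t_{ij}/\delta)$ over $i\in B_a$. With $t_j=t_{i(z_j)j}$, part (b) implies that

$$n^{-1}\sum_j\log(1+t_j/\delta)\le C.\tag{S6}$$

### S4. *Proofs of the results in § 3*

*Proof of Theorem 1.* Lemma S2 with $m=k$ gives the upper bound for $\min_ze(z)$. If $e(z)\le\delta$, Lemmas S1 and S3(a) give

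$$c\le\pi(t_{ii'}\le C\delta)\le8k\mu(C\delta)+\eta_n.$$

By (S1), this forces $\delta\ge c\delta_k$.

With high probability, every oracle block has latent range at most $C/k$. On these blocks, formula (S2) has error $O_p(1/k)$ in norm if $\theta=1$, and $O_p(\sigma+k^{-2})$ if $\theta=0$. This proves the upper bound for $e(z^*)$.

We already know that $e(z^*)\ge c\delta_k\ge ck^{-2}$. For $z^*$, the strips in the preceding argument may also be cut down to $s=C/k$. If $\sigma>0$ and $e(z^*)\le\delta$, Lemma S1 then gives $c\le Ck\max\{\delta,\delta/(k\sigma)\}+\eta_n$. Thus $e(z^*)\ge c\min(1/k,\sigma)$. The last assertion follows by comparing the two rates. ∎

*Proof of Proposition 1.* Since $h\gg\log n$, Bernstein's inequality gives $\xi_{(j)}-\xi_{(i)}=(j-i)/n+o_p(1/k)$ uniformly over $0<j-i<2h$. All oracle blocks but the last therefore have latent variance $\{1+o_p(1)\}/(12k^2)$, uniformly. Take $Q_{ij}=f(\bar\xi_a,\bar\xi_b)$ and expand $F_{ij}-Q_{ij}$ to first order. The cross term sums to zero over each pair of blocks, and the last block contributes $O_p(k^{-3})$. Hence $k^2\|Q-F\|^2\to2\psi_{1,f}/12$.

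For the lower bound, take an optimal $z$ and $Q$, and apply (S6) with $\delta=C/k$. Write $u_a=\xi_{i(a)}$. Since $(\xi_j-u_{z_j})^2\le\min(1,t_j)$, we have

$$n^{-1}\sum_j(\xi_j-u_{z_j})^2\to0.\tag{S7}$$

Fix $\eta\in(0,1)$. By (S6), there is a constant $T$ such that all but $\eta^2n$ nodes satisfy $|\xi_j-u_{z_j}|\le s$, where $s=(T/k)^{1/2}$. Call these nodes central.

Let $\Pi$ be the projection onto vectors that are constant on blocks, and let $\Pi^\perp$ be its complement. By symmetry and orthogonality, $\|\Delta\|^2\ge2\|\Pi^\perp\Delta\Pi\|^2$. Put

$$\phi(u)=\Pi\{f(u,\xi_j)\}_{j\in[n]},\qquad\omega(u)^2=\int f_u(u,v)^2\,\mathrm dv.$$

By (S7) and the uniform law of large numbers, $|\phi'(u)|\to\omega(u)$ uniformly. The norm and modulus of continuity of $\phi''$ are bounded in terms of $f$ alone.

Call block $a$ good if $\omega(u_a)\ge\eta$ and it has at least $(1-\eta)h$ central nodes. At most $2\eta k$ blocks fail the second requirement. For $i\in B_a$, row $i$ of $\Pi^\perp\Delta\Pi$ equals $\phi(\xi_i)-x_ib_a$ plus a vector depending only on $a$. If $a$ is good and $i$ is central, its component along $\phi'(u_a)$ is therefore

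$$p_a(\xi_i)-\lambda'_ax_i+o(1/k)$$

uniformly. Here $\lambda'_a$ is a scalar and $p_a$ is a quadratic with derivative $\omega(u_a)+o(1)$ on $[u_a-s,u_a+s]$.

Since $s/\sigma\to0$, Lemma S1(a) and (c) show that at most $h\{2\tau/\omega(u_a)+o(1)\}$ of these rows have norm at most $\tau/k$. This holds uniformly over good blocks and bounded $\tau$. The sum of the squared row norms in a good block is thus at least

$$\frac h{k^2}\int_0^{(1-\eta)\omega(u_a)/2}2\tau\left\{1-\eta-\frac{2\tau}{\omega(u_a)}-o(1)\right\}\mathrm d\tau=\frac h{k^2}\left\{\frac{(1-\eta)^3\omega(u_a)^2}{12}-o(1)\right\}.$$

By (S7), $(h/n)\sum_a\omega(u_a)^2\to\psi_{1,f}$. Summing over good blocks gives

$$k^2\|\Delta\|^2\ge(1-\eta)^3(\psi_{1,f}-C\eta)/6-o_p(1).$$

Now let $\eta\to0$. ∎

*Proof of Theorem 2.* Apply Lemma S3(b) and (S6) with $\delta=\max(\delta_k,\|Q-F\|)$. They give $t_{II'}=O_p(\delta_k)$ and $t_I=O_p(\delta_k)$. Part (i) follows with $L_a(x)=\xi_{i(a)}+\lambda_{i(a)}(x-x_{i(a)})$. We also obtain $|\xi_{I'}-\xi_I|=O_p(\delta_k^{1/2})$.

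Suppose that $k\sigma^2\to0$. Then $k\delta_k\to0$, and for each large $n$ either $k\delta_k^{1/2}=1$ or $k\delta_k^{3/2}/\sigma=1$. For $T\ge1$, Lemma S1 with $s=\eta\delta_k^{1/2}$ and $t=T\delta_k$ gives

$$\mathrm{pr}(|\xi_{I'}-\xi_I|\le\eta\delta_k^{1/2})\le\mathrm{pr}(t_{II'}>T\delta_k)+8T\eta+o(1).$$

Choosing $T$ large and then $\eta$ small proves the lower bound on the distance.

For the slopes, in either regime write $g=f_u(\xi_I,\xi_J)$ and $\beta=\beta_{z_Iz_J}$. Both $\Delta_{IJ}$ and $\Delta_{I'J}$ are $O_p(\delta_k)$. By (S3), for any $\eta>0$ there is a $T$ such that, with probability at least $1-\eta$ for large $n$, node $I'$ lies in

$$S=\{(u,x):|u-\xi_I|\le(T\delta_k)^{1/2},\ |g(u-\xi_I)-\beta(x-x_I)|\le T\delta_k\}.$$

This strip does not depend on $I'$. On the event of Lemma S1(a), the probability that $I'$ lies in $S$, given everything else, is at most

$$\min\left\{\frac{4Tk\delta_k}{|g-\beta|},\ \frac{4k(T\delta_k)^{3/2}}{|\beta|\sigma}\right\}+\eta_n.$$

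Thus $\mathrm{pr}(|g-\beta|>Mk\delta_k)\le\eta+4T/M+o(1)$ for every $M>0$, which completes (ii). In the same way, $\beta=O_p(k\delta_k^{3/2}/\sigma)$. This proves (iii), where $\delta_k=1/k$. ∎

### S5. *Counting accurate assignments*

Put $H(\delta)=\log(2+\delta/\delta_k)$. Let $W_{ij}=A_{ij}/\rho-F_{ij}$ for $i\ne j$, and let $W_{ii}=0$.

**Lemma S4.** *Assume Condition 1.*

(a) *With high probability, for every $\delta>0$ there are at most $\exp\{CnH(\delta)\}$ assignments with $e(z)\le\delta$.*

(b) *Fix $K>0$. With high probability, for all $\delta\ge1/n$ and all admissible $Q$ with $\|Q-F\|\le\delta$,*

$$\langle W,Q-F\rangle\le CK\exp(CK)\,\delta^2+\frac{CH(\delta)}{Kd},$$

*where $C$ does not depend on $K$.*

*Proof.* For (a), take $z$ with $e(z)\le\delta$ and choose centres satisfying (S6). Put $L=\lceil\log_2k\rceil$. For $0\le l<L$, let $\mathcal T_{al}$ be the set of all nodes lying in $S_{i(a)}(2^l\delta)$, and let $\mathcal T_{aL}=[n]$. Let $l_j$ be the least $l$ with $j\in\mathcal T_{z_jl}$. By (S6), (S1) and Lemma S1,

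$$\sum_jl_j\le Cn,\qquad|\mathcal T_{al}|\le Ch\,4^l\{1+k\mu(\delta)\}.$$

There are at most $\exp(Cn)$ such sequences $(l_j)$. There are at most $(n+1)^{16kL}\le\exp(Cn)$ such arrays $(\mathcal T_{al})$.

Given the sequence and the array, $z_j$ has at most $N_j=\#\{a:j\in\mathcal T_{al_j}\}$ possible values, and

$$\sum_j8^{-l_j}N_j\le\sum_{a,l}8^{-l}|\mathcal T_{al}|\le Cn\{1+k\mu(\delta)\}.$$

The arithmetic–geometric mean inequality gives $\prod_jN_j\le[C\{1+k\mu(\delta)\}]^n$. Part (a) follows from (S1).

For (b), condition on $(\xi,x)$ in the event of (a), and fix $\delta$ and $z$. Let $\mathcal C$ consist of the matrices in the span of $V_z$ and $F$ that have norm at most $\delta$ and entries of modulus at most $R$. Omit the last requirement in the unrestricted case. Then $\mathcal C$ contains $Q-F$ for every relevant $Q\in V_z$.

The set $\mathcal C$ is a symmetric convex body of dimension at most $2k^2+1$. A volume argument gives $\mathcal N\subset\mathcal C$, of size at most $5^{2k^2+1}\le\exp(Cn)$, with $\mathcal C\subset\mathcal N+\mathcal C/2$. The supremum of a linear functional over $\mathcal C$ is then at most twice its maximum over $\mathcal N$.

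For $D\in\mathcal C$,

$$\log E\exp\Big\{K\sum_{i<j}(A_{ij}-\rho F_{ij})D_{ij}\Big\}\le CK^2\exp(CK)\,nd\,\delta^2.$$

In the restricted case, this follows from the bound $p\{\exp(t)-1-t\}$ on the cumulant generating function of a centred $\mathrm{Ber}(p)$ variable. In the unrestricted case it follows from Hoeffding's lemma, since $\rho$ is bounded below. Chernoff's bound now gives

$$\langle W,D\rangle\le CK\exp(CK)\,\delta^2+2t/(Knd)$$

except with probability $\exp(-t)$.

Take $t$ to be a large constant multiple of $nH(\delta)$. A union bound over the nets and the assignments in (a) leaves a failure probability of at most $\exp\{-nH(\delta)\}$. The sum of these probabilities over $\delta=2^j/n$, $j\ge0$, tends to zero. Rounding $\delta$ up to this grid proves (b). ∎

### S6. *Proofs of the results in § 4*

*Proof of Theorem 3.* Write $\Lambda=\log(2+k/k_0)$. By (S1) and $\delta_{k_0}=d^{-1/2}$,

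$$H(\delta)\le\log(2+\delta d^{1/2})+2\Lambda.\tag{S8}$$

Let $\|\cdot\|_\circ$ denote the norm with diagonal entries omitted. The estimator minimizes

$$M(Q)=\|Q-F\|_\circ^2-2\langle W,Q-F\rangle.$$

For distinct $i,j,l$ in one block, (1) gives $Q_{ii}=Q_{ij}+Q_{il}-Q_{jl}$. Hence $|\Delta_{ii}|\le|\Delta_{ij}|+|\Delta_{il}|+|\Delta_{jl}|+C$. Squaring and averaging shows that

$$\|Q-F\|^2\le(1+C/h)\|Q-F\|_\circ^2+C/n.\tag{S9}$$

Any matrix $Q^0$ from Lemma S2 with $\delta_m\log n\to0$ is admissible with high probability, because $0<f<R$. Given $(\xi,x)$, the variable $\langle W,Q^0-F\rangle$ has mean zero and variance at most $C\|Q^0-F\|^2/(nd)$. It is therefore $o_p(1/d)$.

*Upper bound.* Take $Q^0$ with $m=k$, and put $\hat\delta=\max(\|\hat F-F\|,1/n)$. Combine $M(\hat F)\le M(Q^0)$ with (S8), (S9) and Lemma S4(b), to obtain

$$\{1-o(1)-CK\exp(CK)\}\hat\delta^2\le\|Q^0-F\|^2+\frac C{Kd}\{\log(2+\hat\delta d^{1/2})+\Lambda\}+O_p(1/d).$$

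Given $\eta\in(0,1)$, choose $K$ so that $CK\exp(CK)\le\eta/3$. There is a constant $C_\eta$ with $(C/K)\log(2+y)\le\eta y^2/3+C_\eta$ for all $y\ge0$. Thus

$$(1-\eta)\hat\delta^2\le\|Q^0-F\|^2+O_p(\Lambda/d),\tag{S10}$$

which proves the upper bound in (2).

If $k\sigma^2\to\infty$ and $k^2=o(d)$, then $\Lambda=O(1)$, and $Q^0$ is the block-constant matrix in the proof of Proposition 1. That proposition and (S10) give the stated limit.

*Lower bound.* Theorem 1 gives a lower bound of order $\delta_k^2$. By (S1), this suffices if $k/k_0$ is bounded. Passing to subsequences, we may assume that $k/k_0\to\infty$. We shall construct an admissible matrix whose labels fit the noise.

Put $N=\lfloor\tfrac12\log_2(k/k_0)\rfloor$ and $m=k/2^N$. Then $N\asymp\Lambda$ and $d/N\to\infty$. Also $m/k_0\to\infty$, so $\delta_m^2=o(1/d)$. Apply Lemma S2 with $\lfloor m\rfloor$ groups, all but the last having size $2^Nh$. The last has size at most $3n/m$. We obtain $Q^0$ with

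$$\|Q^0-F\|^2=o_p(1/d),\qquad\max_{i,j}|Q^0_{ij}-F_{ij}|=o_p(1).$$

Condition on $(\xi,x)$, and let $\mathcal G_0$ be the union of the first $\lfloor m/2\rfloor$ groups. Without using $A$, split the other groups into blocks of the prescribed sizes. Collect these blocks into sets $\mathcal G_1,\ldots,\mathcal G_N$, each with size of order $n/N$. The variables

$$Y_{il}=\sum_{j\in\mathcal G_l}(A_{ij}-\rho F_{ij})\qquad(i\in\mathcal G_0,\ l\in[N])$$

are independent and centred, with variances of order $d/N$.

Now halve the groups in $\mathcal G_0$ repeatedly, in $N$ stages. At stage $l$, pair the nodes within each current group in order of index. In each pair, give the sign $s_{il}=1$ to the node with larger $Y_{il}$ and $-1$ to the other, breaking ties by index. Split each group by sign. After $N$ stages these groups have size $h$, so we have a valid assignment $z$ that refines the original groups.

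A pair $(i,i')$ at stage $l$ contributes $|X|$ to $\sum_{i,l}s_{il}Y_{il}$, where $X=Y_{il}-Y_{i'l}$. Given the earlier stages, these contributions are independent. Their second moments $v=E(X^2)$ have order $d/N$, and $E(X^4)\le3v^2+v\le4v^2$. Hölder's inequality gives $E|X|\ge v^{1/2}/2$.

The conditional means therefore sum to at least $cn(Nd)^{1/2}$, while the sum of the conditionally centred contributions has variance at most $Cnd$. By Chebyshev's inequality, with high probability,

$$\sum_{i,l}s_{il}Y_{il}\ge c_1n(Nd)^{1/2}$$

for a constant $c_1>0$.

Define $Z_{ij}=Z_{ji}=s_{il}$ for $i\in\mathcal G_0$ and $j\in\mathcal G_l$, $l\in[N]$, and set all other entries to zero. Both $Z$ and $Q^0$ belong to $V_z$. With $\tau=c_1(N/d)^{1/2}$, we have $\|Z\|\le1$ and $\langle W,Z\rangle\ge2\tau$. Since $\tau\to0$, the matrix $Q^0+\tau Z$ is admissible with high probability. Consequently,

$$M(\hat F)\le M(Q^0+\tau Z)\le2\tau^2-4\tau^2+o_p(1/d).$$

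It follows that $\langle W,\hat F-F\rangle\ge c\Lambda/d$ with high probability.

Suppose that also $\|\hat F-F\|^2\le\eta\Lambda/d$ for a fixed $\eta\le1$. Then Lemma S4(b) and (S8) imply that

$$c\le CK\exp(CK)\,\eta+C/K.$$

This is false if we first choose $K$ large and then $\eta$ small. Hence $\|\hat F-F\|^2>\eta\Lambda/d$ with high probability, which completes the proof. ∎

*Proof of Corollary 1.* Along a subsequence with $k/k_0\to0$, (S1) gives $d\delta_k^2\to\infty$. Theorem 1 then shows that $d\|\hat F-F\|^2\to\infty$ in probability. Along a subsequence with $k/k_0$ bounded below, $\delta_k^2=O(1/d)$. Theorem 3 then applies and gives $d\|\hat F-F\|^2\asymp_p\log(2+k/k_0)$. Both assertions follow. ∎
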